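# Acceleration by steplengths alone for nonlinear systems of equations with sectorial Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the residual iteration $x_{k+1}=x_k-\alpha_kF(x_k)$ for a solvable system $F(x)=0$. The map $F$ is continuously differentiable and $L$-Lipschitz, and the fields of values of its Jacobians lie in the sector $|\arg z|\le\theta<\pi/2$. We construct steplengths, depending only on $L$ and $\theta$, for which the smallest of the first $N$ residuals is $O(N^{-1-c\cos\theta})$, from any starting point and in any dimension. The constant $c>0$ is absolute, although very small. Acceleration by long steps therefore requires neither linearity nor an objective function. The gain in the exponent is optimal up to the value of $c$: no method that moves in the span of the computed residuals, conjugate gradient methods included, can guarantee an exponent above $1+\cos\theta$.

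2020 *Mathematics subject classification*: primary 65H10; secondary 47H05, 47H20, 90C56.

*Keywords and phrases*: nonlinear systems of equations, derivative-free residual method, long steps, field of values, evaluation complexity.

## 1. Introduction

This paper concerns the system

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a continuous Jacobian $J$ that is not available for computation. When $n$ is large, the cheapest way to attack (1.1) is the residual iteration

$$x_{k+1}=x_k-\alpha_kF(x_k). \tag{1.2}$$

The spectral methods of La Cruz and Raydan [12] and La Cruz, Martínez and Raydan [11] have this form. They take occasional long steps and tolerate increases of the residual. Meli *et al.* [14] studied the choice of their steplengths, and Grapiglia and Chorobura [8] gave complexity bounds for the associated line searches.

Fang and Ni [7] added a conjugate gradient term of Rivaie–Mustafa–Ismail–Leong type to the search direction. They proved that their method, DF-RMIL, either drives the residual to zero along a subsequence or has only limit points with $F^TJF=0$. They compared it with the spectral methods by experiment. Behind that comparison lies a theoretical question. If $F$ is nonlinear and $J$ is not symmetric, does acceleration require a memory of earlier directions, or can steplengths alone provide it?

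For symmetric positive definite linear systems, Young [18] showed that steplengths suffice. For gradients of smooth convex functions, a polynomial speed-up by steplengths was found only recently, by Altschuler and Parrilo [1, 2] and by Grimmer, Shu and Wang [9]; see also [19]. Their proofs combine inequalities between values of the objective function, and a nonsymmetric system has no such function. For saddle point problems, Shugart and Altschuler [16] use different steplengths for the two groups of variables, which takes them outside (1.2).

For general monotone Lipschitz maps, anchored methods, which remember the starting point, reduce the residual at the rate $O(1/N)$ [17]. The iteration (1.2) can fail altogether on this class: if $F$ is the rotation of the plane through a right angle, every nonzero step increases the residual. Between the symmetric and the general case, Azizian *et al.* [3] obtained local acceleration by momentum from the shape of the spectrum. Lee, Ryu and Yun [13] obtained global acceleration by momentum when a gradient part of $F$ and the remainder can be evaluated separately.

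We measure asymmetry by the angle $\theta$ of a sector containing the field of values $\{w^*J(x)w:w\in\mathbb C^n,\ \|w\|=1\}$ for every $x$. Gradients of convex functions have $\theta=0$, and monotonicity corresponds to $\theta=\pi/2$. A typical intermediate example is $F(x)=Mx+\nabla g(x)$, where $g$ is convex and $M$ is a discretised coercive convection–diffusion operator.

Our main result, Theorem 3.6, shows that steplengths alone give acceleration for every $\theta<\pi/2$. If $F$ is $L$-Lipschitz and $F(x^*)=0$, an explicit sequence of steplengths, depending only on $L$ and $\theta$, gives

$$\min_{k\le N}\|F(x_k)\|\le C_\theta\,\frac{L\|x_0-x^*\|}{N^{1+c\cos\theta}}, \tag{1.3}$$

where $c>0$ is absolute. If $F$ is also $\mu$-strongly monotone, a related sequence halves the residual every $O((L/\mu)^{1-c\cos\theta})$ steps. Acceleration persists, with a smaller $c$, when each step is shortened by an arbitrary bounded factor. We know of no earlier rate better than $1/N$ for (1.2) on these classes with $\theta>0$.

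The gain $c\cos\theta$ has the best possible order, even among methods with unlimited memory that move in the span of the residuals. Our value $c=10^{-25}$ has not been optimised, so the result settles a question of principle and does not supply a practical solver. At $\theta=0$, the exponents in [1, 2, 9] are far better.

As in [1, 9, 19], the steplengths are built by recursive concatenation. The analysis is different. We compare the iterates with the flow $\dot X=-F(X)$ and show that the regularising effect of this flow repairs the error made by a long step.

Section 2 describes the algorithm, and Section 3 proves (1.3). Section 4 compares the rate with what conjugate gradient methods can achieve. All vector norms and inner products are Euclidean.

## 2. Algorithm

The steplengths depend on a parameter $A\ge1$, which will be proportional to $1/\cos\theta$. Put

$$m=2^{30},\qquad m_0=2^{16},\qquad q=2^{-52}/A,\qquad \delta=q/400,$$

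and, for integers $s\ge0$,

$$\eta_s=4^{-s},\qquad \varepsilon_s=2^{-43}\eta_s^3 .$$

For $T>0$ we define a *block* $H(T,s)$, which is a finite list of positive numbers with sum $T$. Its purpose is to imitate the flow for a time $T$, with an accuracy that increases with $s$.

If $T\le A$, then $H(T,s)$ consists of $M=\lceil 4A^2/\varepsilon_s^2\rceil$ copies of $T/M$.

If $T>A$, set $h=qT$ when $s=0$, and $h=0$ when $s\ge1$. Let $T'=(T-h)/m$. Then $H(T,s)$ is the concatenation of the sub-blocks $H(T',s_i)$ for $i=0,\dots,m-1$, where

$$s_i=\begin{cases}s+1&\text{if } i<m_0\text{ or } i=m-1,\\ \max\{s-1,0\}&\text{otherwise.}\end{cases} \tag{2.1}$$

When $s=0$, the number $h$ is inserted just before the last sub-block. We call it the *long step* of the block. Since

$$T/(m+1)\le T'\le T/m, \tag{2.2}$$

the recursion terminates.

**ALGORITHM 2.1.**

*Step 0. Initialisation.* Choose $x_0\in\mathbb R^n$, a Lipschitz constant $L$ of $F$, and parameters $A\ge1$ and $\sigma\in(0,1]$. Set $k=0$ and $j=1$.

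*Step 1. Choice of the block.* Let $s(j)$ be the least integer $s\ge0$ with $64^s\ge j$. Stage $j$ uses the block $H(2^jA,s(j))$.

*Step 2. Residual steps.* For each entry $h$ of this block in turn, choose any $\alpha_k\in[\sigma h/L,\,h/L]$, compute $x_{k+1}$ from (1.2), and increase $k$ by one.

*Step 3. Update.* Increase $j$ by one and return to Step 1.

**REMARK 2.2.** Algorithm 2.1 differs from DF-RMIL [7] in two respects.

(i) No earlier direction is stored, and each iteration evaluates $F$ once.

(ii) There is no line search. The fixed safeguarding interval $[\alpha_{\min},\alpha_{\max}]$ is replaced by an interval that varies with $k$. Within it, $\alpha_k$ may be chosen by any rule, for example by projecting a spectral steplength.

The first lemma says that the length of a block grows sublinearly with its sum.

**LEMMA 2.3.** *There is an absolute constant $C$ such that, for $T\ge A$, the number $n(T,s)$ of entries of $H(T,s)$ satisfies*

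$$n(T,s)\le CA^3\,4096^s\,(T/A)^{1-\delta}.$$

**PROOF.** Let $W(s)=1+(q/4)4096^s$ and $C_1=20(m+1)A^2/(q\varepsilon_0^2)$. As $C_1$ is an absolute multiple of $A^3$, it suffices to prove

$$n(T,s)\le C_1W(s)(T/A)^{1-\delta}\qquad\text{for } T>A/(m+1). \tag{2.3}$$

We use induction on the depth of the recursion. For $T\le A$, we have $n(T,s)\le5A^2\,4096^s/\varepsilon_0^2$, which gives (2.3).

Let $T>A$, and let $\overline W$ be the mean of the $m$ numbers $W(s_i)$. By (2.2), the induction hypothesis applies to the sub-blocks. Their total length is at most

$$C_1(T/A)^{1-\delta}\,m^\delta(1-h/T)^{1-\delta}\,\overline W,\qquad\text{where } m^\delta\le e^{q/16}.$$

If $s\ge1$, the mean of $4096^{s_i}$ is at most

$$\Big(\frac{4096(m_0+1)}{m}+\frac1{4096}\Big)4096^s\le\frac{4096^s}{2}.$$

Hence $\overline W/W(s)\le(1+q/8)/(1+q/4)\le e^{-q/16}$, and (2.3) follows.

If $s=0$, the mean of $4096^{s_i}$ is at most 2, so $\overline W/W(0)\le e^{q/4}$. Also $(1-q)^{1-\delta}\le e^{-q/2}$. The sub-blocks therefore account for at most $e^{-3q/16}\le1-q/8$ times the right side of (2.3). Since $qC_1/8\ge1$, there is room for the long step. □

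## 3. Convergence analysis

The following assumption is in force throughout this section.

**ASSUMPTION 3.1.**

(1) The map $F$ is continuously differentiable and $L$-Lipschitz on $\mathbb R^n$.

(2) There is $\theta\in[0,\pi/2)$ such that, for all $x,u,v\in\mathbb R^n$ and $J=J(x)$,

$$u^TJu\ge0,\qquad |u^TJv-v^TJu|\le\tan\theta\,(u^TJu+v^TJv). \tag{3.1}$$

Writing $w=u+iv$ shows that (3.1) is the sector condition of the introduction. It implies that $F$ is monotone, that is,

$$e(x,y):=\langle F(x)-F(y),x-y\rangle\ge0.$$

The angle enters the analysis only through the next lemma. Its conclusion is a weak form of the angle-boundedness of Brézis and Browder [5].

**LEMMA 3.2.** *Let $B=100/\cos\theta$. For all $x,y,z\in\mathbb R^n$,*

$$|\langle F(x)-F(z),y-z\rangle|\le B\max\{e(x,y),e(y,z),e(z,x)\}.$$

**PROOF.** Denote the maximum by $E$, and put $u=x-z$ and $v=y-z$. Define a monotone vector field on $\mathbb R^2$ by

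$$\varphi(s,t)=\big(\langle F(z+su+tv)-F(z),u\rangle,\ \langle F(z+su+tv)-F(z),v\rangle\big).$$

We must bound $a=\varphi_2(1,0)$. With $b=\varphi_1(0,1)$, we have

$$a+b=e(x,z)+e(y,z)-e(x,y),$$

so $|a+b|\le2E$. Let $\omega=(a-b)/2$ and $\psi(s,t)=\varphi(s,t)-\omega(-t,s)$. The field $\psi$ is also monotone. Its values at $p_0=(0,0)$, $p_1=(1,0)$ and $p_2=(0,1)$ are

$$0,\qquad \big(e(x,z),\tfrac12(a+b)\big),\qquad \big(\tfrac12(a+b),e(y,z)\big).$$

Let $\xi=(s,t)$ lie in the square $Q=[\frac14,\frac38]^2$, and put $c_i=\langle\psi(\xi),p_i-\xi\rangle$. By monotonicity, $c_i\le\langle\psi(p_i),p_i-\xi\rangle$. Thus $c_0\le0$ and

$$c_1\le(1-s-\tfrac t2)\,e(x,z)+\tfrac t2\,(e(x,y)-e(y,z))\le E.$$

Similarly, $c_2\le E$. The barycentric coordinates $\lambda_i$ of $\xi$ are at least $\frac14$ and satisfy $\sum\lambda_ic_i=0$. It follows that $c_i\ge-3E$ for each $i$. The components of $\psi(\xi)$ are $c_1-c_0$ and $c_2-c_0$, so both have modulus at most $4E$ on $Q$.

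Since $Q$ has side $\frac18$, the integrals of $\operatorname{div}\psi$ and $\operatorname{curl}\psi$ over $Q$ each have modulus at most $2E$. By (3.1),

$$|2\omega+\operatorname{curl}\psi|=|\operatorname{curl}\varphi|\le\tan\theta\,\operatorname{div}\varphi=\tan\theta\,\operatorname{div}\psi .$$

Integration over $Q$ gives $|\omega|\le64(1+\tan\theta)E$. Hence $|a|\le|\omega|+E\le BE$. □

Let $S_tx$ be the solution at time $t\ge0$ of $\dot X=-F(X)$ with $X(0)=x$. Then

$$\frac{d}{dt}\|S_tx-S_ty\|^2=-2e(S_tx,S_ty), \tag{3.2}$$

so $S_t$ is nonexpansive. Taking $y=S_rx$ and letting $r\to0$ shows that $\|F(S_tx)\|$ is nonincreasing in $t$.

For gradients of convex functions, Brézis [4, Theorem 3.2] proved that $\|F(S_tx)\|\le\|F(y)\|+\|x-y\|/t$. To our knowledge, a regularising effect for angle-bounded operators goes back to Baillon. We need a version under Assumption 3.1 in which the coefficient of $\|F(y)\|$ can be made close to 1 and the other constant has order $1/\cos\theta$.

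**LEMMA 3.3.** *Let $A_0=2\cdot10^6/\cos\theta$. For all $x,y\in\mathbb R^n$, $t>0$ and $\zeta\in(0,1]$,*

$$\|F(S_tx)\|\le(1+\zeta)\|F(y)\|+\frac{A_0\|x-y\|}{\zeta^2t}.$$

**PROOF.** Write $X(t)=S_tx$, $v(t)=\|F(X(t))\|$, $G=\|F(y)\|$ and $d=\|x-y\|$. For $r>0$, let $u_r(t)=(X(t+r)-X(t))/r$. Comparison with the trajectory of $y$ gives

$$\|u_r(t)\|\le G+2d/r. \tag{3.3}$$

We show that $u_r$ is close to $\dot X$ in mean square. Fix $\tau>0$. By (3.2), for $a,b\in[0,2r]$,

$$\int_\tau^\infty e(X(t+a),X(t+b))\,dt\le\tfrac12\|X(\tau+a)-X(\tau+b)\|^2\le2r^2v(\tau)^2. \tag{3.4}$$

The second difference $w(t)=X(t+2r)-2X(t+r)+X(t)$ satisfies

$$\|w(t)\|^2=-\int_0^r\langle F(X(t+r+s))-F(X(t+s)),\,w(t)\rangle\,ds.$$

For each $s$, the vector $w(t)$ is a combination of $X(t+ir)-X(t+s)$, $i=0,1,2$, with coefficients $1,-2,1$. By Lemma 3.2, the integrand has modulus at most $4B$ times the sum of $e$ over the ten pairs formed from the points $X(t+a)$ with $a=0,r,2r,s,r+s$. So (3.4) gives

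$$\int_\tau^\infty\|w(t)\|^2dt\le80Br^3v(\tau)^2.$$

Since $u_{2r}-u_r=w/(2r)$, the norm of $u_{2r}-u_r$ in $L^2(\tau,\infty)$ is at most $\sqrt{20Br}\,v(\tau)$. Apply this with $r/2,r/4,\dots$ in place of $r$ and add. Fatou's lemma yields

$$\|u_r-\dot X\|_{L^2(\tau,\infty)}\le11\sqrt{Br}\,v(\tau). \tag{3.5}$$

On $(\tau,2\tau)$ we have $\|\dot X\|\ge v(2\tau)$. Therefore (3.3) and (3.5) imply

$$v(2\tau)\le G+2d/r+11\sqrt{Br/\tau}\;v(\tau).$$

Put $\lambda=\zeta/4$, $\tau=t/2$ and $r=\lambda^2\tau/(121B)$. Then, for every $t>0$,

$$v(t)\le G+\frac{484Bd}{\lambda^2t}+\lambda v(t/2).$$

Iterating, and using $v\le v(0)$, we obtain

$$v(t)\le\frac G{1-\lambda}+\frac{484Bd}{\lambda^2(1-2\lambda)t}\le(1+\zeta)G+\frac{15488\,Bd}{\zeta^2t}.$$

Finally, $15488B\le A_0$. □

The next lemma is an elementary Hilbert space estimate in the spirit of Kobayashi [10]. It shows that the errors of individual steps accumulate as a sum of squares.

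**LEMMA 3.4.** *Let $\{x_k\}$ be generated by (1.2) with positive steplengths. Put $t_k=\alpha_0+\dots+\alpha_{k-1}$ and $X_k=S_{t_k}x_0$. Then*

$$\|x_k-X_k\|^2\le\sum_{i<k}\alpha_i^2\,\|F(x_i)\|\,\big(\|F(x_i)\|+\|F(X_i)\|\big).$$

**PROOF.** For $t\in[t_i,t_{i+1}]$, let $x(t)=x_i-(t-t_i)F(x_i)$ and $X(t)=S_tx_0$. Then

$$\frac12\frac d{dt}\|x(t)-X(t)\|^2=-e(x_i,X(t))+(t-t_i)\langle F(x_i)-F(X(t)),F(x_i)\rangle .$$

Discard the first term, use $\|F(X(t))\|\le\|F(X_i)\|$, and integrate. □

We now analyse one block. Replacing $F$ by $F/L$, we may take $L=1$. Define

$$K_T(x)=\inf_y\Big\{\|F(y)\|+\frac{A\|x-y\|}{T}\Big\}.$$

**LEMMA 3.5.** *Suppose that $L=1$ and $A\ge A_0/\sigma$. Let $H(T,s)=(h_0,\dots,h_{N-1})$, let $\alpha_k\in[\sigma h_k,h_k]$ be arbitrary, and let $x_0\in\mathbb R^n$. Define $x_k$ and $X_k$ as in Lemma 3.4, and put $U=\varepsilon_sTK_T(x_0)/A$. Then*

$$\sum_{k<N}\alpha_k^2\|F(x_k)\|^2\le U^2,\qquad \sum_{k<N}\alpha_k^2\|F(X_k)\|^2\le U^2, \tag{3.6}$$

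*and, for every $y\in\mathbb R^n$,*

$$\|F(x_N)\|\le(1+\eta_s)\|F(y)\|+\frac{50A\|x_0-y\|}{\eta_s^2T}. \tag{3.7}$$

**PROOF.** Write $K=K_T(x_0)$, $\eta=\eta_s$, $\varepsilon=\varepsilon_s$ and $\tau_k=h_0+\dots+h_{k-1}$. Since $t_k\ge\sigma\tau_k$, Lemma 3.3 gives, for $k\ge1$ and $\zeta\in(0,1]$,

$$\|F(X_k)\|\le(1+\zeta)\|F(y)\|+\frac{A\|x_0-y\|}{\zeta^2\tau_k}. \tag{3.8}$$

Taking $\zeta=1$ and the infimum over $y$, we get

$$\|F(X_k)\|\le2TK/\tau_k. \tag{3.9}$$

Call an index $k$ *controlled* if both sums in (3.6), restricted to indices below $k$, are at most $U^2$. By Lemma 3.4 and the Cauchy–Schwarz inequality,

$$\|x_k-X_k\|\le\sqrt2\,U\qquad\text{whenever } k \text{ is controlled}. \tag{3.10}$$

We use induction on the depth of the recursion, for all starting points and all admissible steplengths simultaneously.

*Case 1: $T\le A$.* The Lipschitz condition gives $K=\|F(x_0)\|$, so $\|F(X_k)\|\le K$ for all $k$. Suppose that $\|F(x_i)\|\le2K$ for all $i<k$. Both partial sums are then at most $4K^2T^2/M\le U^2$, so $k$ is controlled. As $U\le\varepsilon K$,

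$$\|F(x_k)\|\le K+\sqrt2\,\varepsilon K\le(1+\eta)K\le2K.$$

By induction on $k$, the index $N$ is controlled and $\|F(x_N)\|\le(1+\eta)K$. This proves (3.6) and (3.7).

*Case 2: $T>A$.* Suppose that sub-block $i$ starts at a controlled index $k$. We claim that

$$\max\{K_{T'}(x_k),K_{T'}(X_k)\}\le\frac{3TK}{T'\max\{i,1\}}. \tag{3.11}$$

For $i=0$, this follows from $K_{T'}(x_0)\le(T/T')K$. For $i\ge1$, take $y=X_k$ in the definition of $K_{T'}$. Since $\tau_k\ge iT'$, (3.9) and (3.10) bound both quantities by

$$\frac{2TK}{iT'}+\frac{\sqrt2\,\varepsilon TK}{T'}.$$

The claim follows because $\sqrt2\,\varepsilon m\le1$.

Apply the induction hypothesis to this sub-block twice, with the same steplengths. The starting point $x_k$ bounds its contribution to the first sum in (3.6), and the starting point $X_k$ bounds its contribution to the second. By (3.11), each contribution is at most

$$\frac{9(\varepsilon_{s_i}/\varepsilon)^2}{\max\{i,1\}^2}\,U^2.$$

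By (2.1), the ratio $\varepsilon_{s_i}/\varepsilon$ equals $1/64$ for $i<m_0$ and never exceeds 64. The total of these bounds over all $i$ is therefore at most

$$\Big(\frac9{4096}\Big(1+\frac{\pi^2}6\Big)+\frac{9\cdot4096}{m_0-1}\Big)U^2\le0.6\,U^2. \tag{3.12}$$

If $s=0$, there is also the long step, with index $l$, say. It follows sub-block $m-2$, for which $s_{m-2}=0$. Provided that this sub-block starts at a controlled index, (3.7) for the sub-block, together with (3.11) and (2.2), gives

$$\|F(x_l)\|\le50\cdot\frac{3(m+1)}{m-2}\,K\le200K.$$

Also $\|F(X_l)\|\le4K$, by (3.9). Since $\alpha_l\le qT=2^{-9}\varepsilon T/A$, the long step contributes at most $0.2\,U^2$ to each sum.

The index 0 is controlled. Proceeding through the sub-blocks in order, we see from (3.12) and the last estimate that each of them starts at a controlled index, and that $N$ is controlled. This proves (3.6).

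For (3.7), let the last sub-block start at index $k$. Its parameter is $s+1$, and $\eta_{s+1}=\eta/4$. The induction hypothesis, with reference point $X_k$, gives

$$\|F(x_N)\|\le\Big(1+\frac\eta4\Big)\|F(X_k)\|+\frac{800A\|x_k-X_k\|}{\eta^2T'}.$$

By (3.10) and (2.2), the last term is at most

$$800\sqrt2\,(m+1)\,2^{-43}\eta K\le\frac{\eta K}4\le\frac\eta4\Big(\|F(y)\|+\frac{A\|x_0-y\|}T\Big).$$

For the first term, use (3.8) with $\zeta=\eta/4$ and $\tau_k\ge T/2$. Altogether,

$$\|F(x_N)\|\le\Big[\Big(1+\frac\eta4\Big)^2+\frac\eta4\Big]\|F(y)\|+\Big[\frac{40}{\eta^2}+\frac\eta4\Big]\frac{A\|x_0-y\|}T,$$

which implies (3.7). □

**THEOREM 3.6.** *Suppose that Assumption 3.1 holds and that $F(x^*)=0$. Run Algorithm 2.1 with $A=2\cdot10^6/(\sigma\cos\theta)$. Then $\|x_k-x^*\|\le2\|x_0-x^*\|$ for all $k$, the sequence $\{x_k\}$ converges to a solution of (1.1), and*

$$\min_{k\le N}\|F(x_k)\|\le C_{\theta,\sigma}\,\frac{L\|x_0-x^*\|}{N^{1+c\sigma\cos\theta}}\qquad\text{for all } N\ge1. \tag{3.13}$$

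*Here $c=10^{-25}$, and $C_{\theta,\sigma}$ depends only on $\theta$ and $\sigma$.*

**PROOF.** Take $L=1$ and put $R=\|x_0-x^*\|$. By monotonicity,

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+\alpha_k^2\|F(x_k)\|^2. \tag{3.14}$$

Taking $y=x^*$ shows that $TK_T(x)/A\le\|x-x^*\|$. Moreover, $\varepsilon_{s(j)}\le2^{-43}/j$. By (3.6), the squared distance to $x^*$ grows during stage $j$ by a factor of at most $1+2^{-86}/j^2$. Hence $\|x_k-x^*\|\le2R$ for all $k$, and $\sum_k\alpha_k^2\|F(x_k)\|^2<\infty$.

Let $N_j$ be the number of steps in the first $j$ stages. We have $64^{s(j)}\le64j$. Thus (3.7) with $y=x^*$, and Lemma 2.3, give

$$\|F(x_{N_j})\|\le1600\,j\,2^{-j}R,\qquad N_j\le C'A^3j^3\,2^{(1-\delta)j}, \tag{3.15}$$

where $C'$ is absolute. If $N_j\le N<N_{j+1}$, then $(1-\delta)(1+\delta/2)\le1-\delta/2$ yields

$$N^{1+\delta/2}\,\|F(x_{N_j})\|\le C''j^7\,2^{-\delta j/2}R,$$

where $C''$ depends only on $A$. The coefficient of $R$ is bounded uniformly in $j$. For $N<N_1$, use $\|F(x_0)\|\le R$. Since

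$$\delta=\frac{2^{-52}\sigma\cos\theta}{8\cdot10^8}\ge2c\sigma\cos\theta,$$

we obtain (3.13).

By (3.15), any limit point $\bar x$ of the bounded sequence $\{x_{N_j}\}$ solves (1.1). Inequality (3.14) holds with $\bar x$ in place of $x^*$, and its error terms are summable. Therefore the whole sequence converges to $\bar x$. □

Under an error bound, which holds in particular when $F$ is $\mu$-strongly monotone, the cost is sublinear in the condition number.

**COROLLARY 3.7.** *Suppose that Assumption 3.1 holds, that the solution set $Z$ is nonempty, and that $\mu\operatorname{dist}(x,Z)\le\|F(x)\|$ for all $x$, where $0<\mu\le L$. Let $\kappa=L/\mu$ and take $A$ as in Theorem 3.6. If every stage of Algorithm 2.1 uses the block $H(100A\kappa,0)$, then every stage at least halves the residual and takes at most $C_{\theta,\sigma}\,\kappa^{1-c\sigma\cos\theta}$ evaluations of $F$.*

**PROOF.** Let a stage lead from $x$ to $x^+$. Apply (3.7) to $F/L$, with $y$ a point of $Z$ nearest to $x$. This gives

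$$\|F(x^+)\|\le\frac{L\operatorname{dist}(x,Z)}{2\kappa}\le\tfrac12\|F(x)\|.$$

The count follows from Lemma 2.3. □

A weaker form of acceleration is available when the angle is unknown.

**COROLLARY 3.8.** *Run Algorithm 2.1 with $A=\sqrt j$ in stage $j$. If $F$ has a zero and satisfies Assumption 3.1 for some $\theta<\pi/2$, then $\min_{k\le N}\|F(x_k)\|=o(1/N)$.*

**PROOF.** Lemma 3.5 applies to all but finitely many stages. As in Theorem 3.6, the iterates are bounded and $\|F(x_{N_j})\|=O(j2^{-j})$. Lemma 2.3 gives $N_{j+1}=O(j^5\,2^{j-c'\sqrt j})$ with $c'=2^{-52}/400$. The product of these two bounds tends to zero. □

## 4. Comparison with conjugate gradient methods

Call a method a *span method* if every point that it evaluates or returns lies in $x_0$ plus the span of the residuals computed so far. The coefficients may be chosen adaptively. This class contains Algorithm 2.1, the spectral methods [11, 12] and DF-RMIL [7], including their line searches.

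The following bound is an instance of the classical polynomial approach to lower bounds (see [3, 15]). We include the proof for completeness.

**PROPOSITION 4.1.** *Let $0\le\theta<\pi/2$, $p=2-2\theta/\pi$, $0<\mu<L$ and $N\ge1$. In some dimension there are an affine $\mu$-strongly monotone map $F$ satisfying Assumption 3.1 and a point $x_0$ with $F(x_0)\ne0$ such that every point $x$ produced by a span method from at most $N$ evaluations satisfies*

$$\|F(x)\|\ge\Big(\frac{1-\rho}{1+\rho}\Big)^N\|F(x_0)\|,\qquad \rho=(\mu/L)^{1/p}. \tag{4.1}$$

*For $\mu=L/(2N)^p$, this gives $\|F(x)\|\ge L\|x_0-x^*\|/(12N^p)$.*

**PROOF.** Let $\Lambda$ be the closed lens bounded by the two circular arcs from $\mu$ to $L$ that make the angle $\theta$ with the segment $[\mu,L]$. For $\theta=0$, it is the segment itself. Its points satisfy $|\arg z|\le\theta$, $\operatorname{Re}z\ge\mu$ and $|z|\le L$.

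The function $g(z)=((z-\mu)/(z-L))^{1/p}$ maps the exterior of $\Lambda$ conformally onto the right half-plane, with $g(\infty)=1$ and $g(0)=\rho$. Let $P$ be a polynomial of degree at most $N$. The maximum principle, applied to $P\cdot((1-g)/(1+g))^N$, gives

$$|P(0)|\le\Gamma\max_\Lambda|P|,\qquad \Gamma=\Big(\frac{1+\rho}{1-\rho}\Big)^N.$$

By the Hahn–Banach and Carathéodory theorems, there are finitely many $z_i\in\Lambda$ and $a_i\in\mathbb C$, with $\sum|a_i|\le\Gamma$, such that $P(0)=\sum a_iP(z_i)$ for all such $P$. Put $\nu_i=|a_i|/\sum_l|a_l|$.

Let $J$ be the direct sum of the real $2\times2$ matrices representing multiplication by the numbers $z_i$. It is normal and has its spectrum in $\Lambda$. So $F(x)=Jx$ satisfies Assumption 3.1 and is $\mu$-strongly monotone. Choose $x_0$ so that the $i$th block of $F(x_0)$ has length $\sqrt{\nu_i}$.

By induction on the number of evaluations, $F(x)=P(J)F(x_0)$ for a real polynomial $P$ of degree at most $N$ with $P(0)=1$. Hence

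$$\|F(x)\|=\Big(\sum\nu_i|P(z_i)|^2\Big)^{1/2}\ge\sum\nu_i|P(z_i)|\ge\frac1\Gamma,$$

which is (4.1). The last assertion follows from $((2N-1)/(2N+1))^N\ge\frac13$ and $\|F(x_0)\|\ge\mu\|x_0-x^*\|$. □

Since $1-2\theta/\pi\le\cos\theta$, no span method can guarantee an exponent above $1+\cos\theta$. By Theorem 3.6 with $\sigma=1$, steplengths alone therefore capture a fixed fraction of the largest possible gain in the exponent, uniformly in $\theta$.

On affine systems they capture essentially all of it.

**PROPOSITION 4.2.** *Let $1<p<2-2\theta/\pi$. There are $b,C>0$, depending only on $p$ and $\theta$, with the following property. If $F$ is affine, satisfies Assumption 3.1 and vanishes at $x^*$, then $N$ steps of (1.2) with steplengths $b(N/k)^p/L$, $k=1,\dots,N$, give*

$$\|F(x_N)\|\le CL\|x_0-x^*\|/N^p.$$

**PROOF.** Choose $\phi>\theta$ with $p<2-2\phi/\pi$, and let $P_N(w)=\prod_{k\le N}(1-w/k^p)$. Passing from Riemann sums to an integral, we find that, as $r\to\infty$,

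$$r^{-1/p}\log|P_\infty(re^{i\phi})|\to\int_0^\infty\log|1-e^{i\phi}u^{-p}|\,du=\frac{\pi\cos((\pi-\phi)/p)}{\sin(\pi/p)}<0.$$

For fixed $|w|$, the modulus of each factor increases with $|\arg w|$. Hence there are $a,C_0>0$ such that $\log|P_\infty(w)|\le C_0-2a|w|^{1/p}$ whenever $|\arg w|\le\theta$.

If $|w|\le bN^p$ and $b\le\frac12$ is small enough, then

$$-\sum_{k>N}\log|1-w/k^p|\le\frac{2|w|N^{1-p}}{p-1}\le a|w|^{1/p}.$$

Thus $|wP_N(w)|$ is bounded on this truncated sector, uniformly in $N$.

Crouzeix [6] proved that the norm of a polynomial in a matrix is at most 11.08 times the maximum modulus of the polynomial on the field of values. Apply this to $wP_N(w)$ and the matrix $bN^pJ/L$, and use $F(x_N)=JP_N(bN^pJ/L)(x_0-x^*)$. □

For nonlinear maps satisfying Assumption 3.1, the best exponent attainable by (1.2) thus lies between $1+c\cos\theta$ and $2-2\theta/\pi$. We have not determined its exact value. By Proposition 4.2, any proof that a conjugate gradient term improves this exponent must use nonlinear examples.
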